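# One Extra Point: A Short Proof That Max-Packing Designs Cover the Pareto Front

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiobjective optimization often requires summarizing a Pareto front by $K$ points. Zhang et al. (NeurIPS 2024) justify doing this by max-packing: on a compact, connected front, they bound the resulting fill distance by $4$ times the optimum. We give a short, self-contained proof of their theorem. It adds one point to the design and applies the pigeonhole principle once. The same lines improve the approximation factor from $4$ to $2$, which is sharp. The theorem needs a standard tie-breaking rule that its original statement leaves implicit. We show that the rule is unnecessary for two objectives and cannot be dropped for three or more.

## 1 Introduction

A multiobjective problem asks to minimize several functions at once,

$$\min_{\boldsymbol x\in\mathcal X}\ \boldsymbol f(\boldsymbol x)=(f_1(\boldsymbol x),\dots,f_m(\boldsymbol x)).\tag{1}$$

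One objective vector *dominates* a different one if it is no larger in any coordinate. The undominated vectors of $\boldsymbol f(\mathcal X)$ form the *Pareto front* (PF). A PF is usually infinite, so it is reported through a design of $K$ points. The *fill distance* (FD) of the design is the largest distance from a point of the PF to the design.

Zhang et al. [1] replace the minimization of FD by the maximization of the smallest pairwise distance. Let $d^{\rm FD}$ and $d^{\rm Pack}$ be the two optimal values, and let $\mathbb Y^{\rm Pack}$ be the max-packing design. Their main theorem [1, Theorem 3] states that on a compact, connected PF,

$$\tfrac14 d^{\rm Pack}\le d^{\rm FD}\le \mathrm{FD}(\mathbb Y^{\rm Pack})\le d^{\rm Pack}.\tag{2}$$

In particular, $\mathrm{FD}(\mathbb Y^{\rm Pack})\le4d^{\rm FD}$. This paper makes three contributions.

1. We prove (2) from the definitions, without invoking any result on packing or covering. The first inequality, which is the part new in [1], takes two sentences.
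2. With no further step, the proof gives $\mathrm{FD}(\mathbb Y^{\rm Pack})\le 2d^{\rm FD}$.
3. We settle how (2) must be read when the maximizer is not unique. It holds for every maximizer with the fewest closest pairs, which is the convention of the result [3] on which [1] relies. For $m=2$ it holds for every maximizer. For $m\ge3$ an arbitrary maximizer can violate it by an unbounded factor.

**Notations.** The PF is a nonempty compact set $\mathcal T\subset\mathbb R^m$, and $\rho$ is the Euclidean distance. A design is a list $\mathbb Y=[\boldsymbol y^{(1)},\dots,\boldsymbol y^{(K)}]$ of points of $\mathcal T$, with $K\ge2$. Repeated points are allowed; this changes neither optimal value when $\mathcal T$ has at least $K$ points. We write $\mathrm{dist}(\boldsymbol z,\mathbb Y)=\min_i\rho(\boldsymbol z,\boldsymbol y^{(i)})$.

## 2 Related works

We review the earlier proof of (2), then the two lines of work from which our tools come.

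### 2.1 Max-packing on Pareto fronts

The only earlier proof of the whole of (2) that we know is in [1, Appendix A.1]. It takes the last inequality from [3, 4] and proves the first by contradiction. Assuming $d^{\rm FD}<d^{\rm Pack}/4$, it matches the $K$ packing points one-to-one with the $K$ balls of an optimal covering. It then encloses each covering ball in a larger ball around its partner, and uses connectedness to find a point outside all the larger balls. Our argument for this inequality is direct. It needs no matching, no second family of balls and no containment estimate.

### 2.2 Covering properties of maximin designs

Breaking ties by the number of closest pairs goes back to Johnson, Moore and Ylvisaker [2]. Under this rule, Auffray, Barbillon and Marin [3, Proposition 2.1] and Bondarenko, Hardin and Saff [5, Theorem 1] prove $\mathrm{FD}(\mathbb Y^{\rm Pack})\le d^{\rm Pack}$ by exchanging one point. That argument is already very short, and we include it without claiming to improve it. It is also well known that on a connected set the fill distance of a design is at least half its separation [5, 7].

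In [5], the bound $\mathrm{FD}\le d^{\rm Pack}$ is shown to fail for some maximizers on the Cantor set. A further example is given on $S^3$, conditional on a numerically observed packing value. Our example is connected and unconditional.

### 2.3 Greedy designs

Gonzalez [6] analyzes farthest-point clustering by adding a $(K+1)$-st point and applying the pigeonhole principle. Pronzato and Zhigljavsky [7, Lemma 2.2 and Theorem 3.2] present this argument for greedy designs. We apply their device to a max-packing design. Each of our steps is therefore classical. The simplification comes from the observation that one added point, suitably placed, gives every nontrivial inequality in (2).

## 3 Max-packing designs with one extra point

### 3.1 Fill distance, separation and contacts

**Definition 1 (FD and max-packing).** For designs of size $K$, let

$$\mathrm{FD}(\mathbb Y)=\max_{\boldsymbol z\in\mathcal T}\mathrm{dist}(\boldsymbol z,\mathbb Y),\qquad d^{\rm FD}=\min_{\mathbb Y}\mathrm{FD}(\mathbb Y),\qquad d^{\rm Pack}=\max_{\mathbb Y}\min_{i<j}\rho(\boldsymbol y^{(i)},\boldsymbol y^{(j)}).$$

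A design attaining $d^{\rm Pack}$ is a *max-packing design*. Its *contacts* are the pairs $i<j$ with $\rho(\boldsymbol y^{(i)},\boldsymbol y^{(j)})=d^{\rm Pack}$.

All these extrema are attained, by compactness. Every max-packing design has at least one contact, and some max-packing design has the fewest.

### 3.2 Max-packing as a factor-two surrogate

**Theorem 2 (Surrogate bound).** *Let $\mathcal T$ be a compact, connected PF, and let $\mathbb Y^{\rm Pack}$ be any max-packing design with the fewest contacts. Then*

$$\tfrac14d^{\rm Pack}\le\tfrac12\mathrm{FD}(\mathbb Y^{\rm Pack})\le d^{\rm FD}\le\mathrm{FD}(\mathbb Y^{\rm Pack})\le d^{\rm Pack}.\tag{3}$$

Deleting the second term gives (2). The complete proof is in Appendix A.1, and it works in any compact, connected metric space.

The idea is visible in the bound $d^{\rm Pack}\le4d^{\rm FD}$, which needs no tie-breaking. By connectedness, we can add to a max-packing design a point at distance exactly $d^{\rm Pack}/2$ from one of its members, which gives $K+1$ points pairwise at least $d^{\rm Pack}/2$ apart. Two of them lie in the same one of the $K$ balls of an optimal covering, so $d^{\rm Pack}/2\le2d^{\rm FD}$.

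**Remark.** As constants independent of $K$, those in (3) are sharp. Take $K=2$. If the PF is a segment of length $1$, then $d^{\rm Pack}=1$, $\mathrm{FD}(\mathbb Y^{\rm Pack})=1/2$ and $d^{\rm FD}=1/4$, so the first two inequalities are equalities. If the PF is a solid equilateral triangle, then $\mathbb Y^{\rm Pack}$ consists of two vertices, and the third vertex gives equality in the last.

### 3.3 The role of tie-breaking

The next two results are not used to prove Theorem 2. They show that its choice of maximizer does not weaken (2). Write $d_K^{\rm Pack}$ for the packing value at size $K$.

**Theorem 3 (When every maximizer works).** *Let $\mathcal T$ be a compact, connected PF. If $d^{\rm Pack}_{K+1}<d^{\rm Pack}_K$, or if $m=2$, then (3) holds for every max-packing design of size $K$.*

The first condition is that of [1, Theorem 4], where the sign is printed in reverse ($d_K^{\rm Pack}$ cannot increase with $K$). Its relevance is also noted in [5, Section 5]. The proof is in Appendix A.2.

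**Theorem 4 (An arbitrary maximizer can fail).** *Let $m\ge3$, $n\ge2$ and $K=2n+1$. There is a compact, connected PF in $\mathbb R^m$ with a max-packing design $\mathbb Y$ such that*

$$d^{\rm Pack}=1,\qquad d^{\rm FD}\le 1/\sqrt3,\qquad \mathrm{FD}(\mathbb Y)\ge n.$$

Thus, for an arbitrary maximizer, the last inequality of (2) fails at $K=5$ and the factor-$4$ guarantee fails at $K=7$. Any correct version of the theorem must select among the maximizers or assume more about the front. The construction is in Appendix A.3.

## 4 Conclusions and further works

**Conclusions.** Adding one point to a max-packing design proves the surrogate theorem of [1] and halves its approximation factor. Connectedness enters only through the intermediate value theorem, and the factor $2$ does not need it. That guarantee therefore also holds on compact fronts that are disconnected.

**Further works.** The front in Theorem 4 is not a manifold. It would be useful to know which regularity conditions make (3) true for every maximizer when $m\ge3$.

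## A Complete proofs

### A.1 The surrogate bound

*Proof of Theorem 2.* Write $\mathbb Y=\mathbb Y^{\rm Pack}$ and $d=d^{\rm Pack}$. Take any $\boldsymbol z\in\mathcal T$ and put $t=\mathrm{dist}(\boldsymbol z,\mathbb Y)$.

(i) We have $t\le d$. Otherwise, replacing one member of a contact by $\boldsymbol z$ would give a max-packing design with fewer contacts.

(ii) The $K+1$ points $\boldsymbol z,\boldsymbol y^{(1)},\dots,\boldsymbol y^{(K)}$ are therefore pairwise at least $t$ apart. Since $K$ closed balls of radius $d^{\rm FD}$ cover $\mathcal T$, two of these points share a ball. Hence $t\le2d^{\rm FD}$.

(iii) The value $t=d/2$ occurs. Indeed, $\mathcal T$ is connected and $\rho(\boldsymbol y^{(1)},\boldsymbol y^{(2)})\ge d$, so the intermediate value theorem gives $\boldsymbol z\in\mathcal T$ with $\rho(\boldsymbol y^{(1)},\boldsymbol z)=d/2$. Every other $\boldsymbol y^{(j)}$ is at least $d-d/2$ from this point.

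The largest value of $t$ is $\mathrm{FD}(\mathbb Y)$, so

$$d/2\le\mathrm{FD}(\mathbb Y)\le\min\{d,\,2d^{\rm FD}\}.$$

Since $d^{\rm FD}\le\mathrm{FD}(\mathbb Y)$ by definition, this is (3). ∎

### A.2 Fronts on which every maximizer works

*Proof of Theorem 3.* **Part 1.** Suppose $d_{K+1}^{\rm Pack}<d_K^{\rm Pack}$. Let $\mathbb Y$ be any max-packing design of size $K$, let $\boldsymbol z\in\mathcal T$, and put $t=\mathrm{dist}(\boldsymbol z,\mathbb Y)$. Adding $\boldsymbol z$ to $\mathbb Y$ shows that $\min\{t,d_K^{\rm Pack}\}\le d_{K+1}^{\rm Pack}$. Hence $t<d_K^{\rm Pack}$. This gives step (i) of Appendix A.1, the only step that used the number of contacts.

**Part 2.** Let $m=2$. If $\mathcal T$ is a single point, every term of (3) is zero. Otherwise $\mathcal T$ is infinite, so $s=d_{K+1}^{\rm Pack}>0$. By Part 1 it suffices to show $d_K^{\rm Pack}>s$. We slide points along the front, as is done for a different purpose in [1, Appendix A.2].

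Two distinct points of $\mathcal T$ differ in both coordinates, in opposite directions, because neither dominates the other. The first coordinate is thus continuous and injective on the compact, connected set $\mathcal T$, and maps it homeomorphically onto an interval. Let $\prec$ be the induced order. If $\boldsymbol a\prec\boldsymbol b\prec\boldsymbol c$, then $|a_l-c_l|=|a_l-b_l|+|b_l-c_l|$ for $l=1,2$. Therefore

$$\rho(\boldsymbol a,\boldsymbol c)>\max\{\rho(\boldsymbol a,\boldsymbol b),\rho(\boldsymbol b,\boldsymbol c)\}.\tag{4}$$

Take $\boldsymbol y^{(0)}\prec\dots\prec\boldsymbol y^{(K)}$ pairwise at least $s$ apart, and set $\boldsymbol w^{(1)}=\boldsymbol y^{(0)}$. Suppose $\boldsymbol w^{(i)}\prec\boldsymbol y^{(i)}$ has been chosen, with $1\le i<K$. By (4), $\rho(\boldsymbol w^{(i)},\boldsymbol y^{(i+1)})>s$. By continuity we can choose $\boldsymbol w^{(i+1)}$ close to $\boldsymbol y^{(i+1)}$ with

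$$\boldsymbol y^{(i)}\prec\boldsymbol w^{(i+1)}\prec\boldsymbol y^{(i+1)},\qquad \rho(\boldsymbol w^{(i)},\boldsymbol w^{(i+1)})>s.$$

Consecutive points of $\boldsymbol w^{(1)}\prec\dots\prec\boldsymbol w^{(K)}$ are then more than $s$ apart, and by (4) so are all pairs. Thus $d_K^{\rm Pack}>s$. ∎

### A.3 A connected front with a bad maximizer

*Proof of Theorem 4.* Choose a two-dimensional subspace of $\{\boldsymbol y\in\mathbb R^m:\sum_i y_i=0\}$ and use orthonormal coordinates on it. No point of this plane dominates another. Hence every nonempty compact subset $\mathcal T$ of it is the PF of (1) with $\mathcal X=\mathcal T$ and $\boldsymbol f$ the identity. Put

$$\boldsymbol a^{(i)}=(i,0)\quad(0\le i\le n),\qquad \boldsymbol b^{(i)}=\left(i-\tfrac12,\tfrac{\sqrt3}2\right)\quad(1\le i\le n).$$

Let $\mathcal T$ be the union of $2n$ pieces: the $n$ solid triangles $\boldsymbol a^{(i-1)}\boldsymbol b^{(i)}\boldsymbol a^{(i)}$, and the $n$ unit segments that make up $[n,2n]\times\{0\}$. This set is compact and connected.

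Each piece has diameter $1$, and among any $K=2n+1$ points two share a piece. So $d^{\rm Pack}\le1$. The $K$ points $\boldsymbol a^{(i)},\boldsymbol b^{(i)}$ are pairwise at least $1$ apart. They therefore form a max-packing design $\mathbb Y$, and $d^{\rm Pack}=1$.

Every point of $\mathbb Y$ has first coordinate at most $n$, while $(2n,0)\in\mathcal T$. Hence $\mathrm{FD}(\mathbb Y)\ge n$. Finally, each piece contains its center and lies within $1/\sqrt3$ of it. There are only $2n<K$ centers, so $d^{\rm FD}\le1/\sqrt3$. ∎
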